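# Online Correlation Clustering: Matching the Offline Optimum in Every Finite $\ell_p$-Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Online correlation clustering admits no good worst-case algorithm. Two standard remedies are a random sample seen in advance (the AOS model) and random arrival order (the RO model). Known algorithms in both models leave a gap to the offline optimum: with an $\varepsilon$-sample, the best ratio known for general $\ell_p$-norms is $O(\varepsilon^{-8}\log^4 n)$. How much of this gap is necessary?

We show that for every fixed finite $p$, the entire AOS gap is due to vertices of small degree. Our algorithm is $(1+\delta)$-competitive with high probability whenever all positive degrees exceed $K=O_{p,\delta}(\log n/\varepsilon)$, and the order of this threshold is optimal. On arbitrary instances it pays an additive term of at most $K$ per low-degree vertex. The algorithm is a polynomial-time reduction that calls an offline algorithm once and preserves its approximation ratios up to $\delta$, for several norms at once.

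In the RO model we reach ratio $1+\delta$ for every $p<2$, with a polylogarithmic degree threshold. Both ranges of $p$ are exact. Even with polynomially large degrees, ratio $1+\delta$ is impossible for $p=\infty$ with a sample, and for $p\ge2$ in random order.

## 1 Introduction

In correlation clustering, every pair among $n$ vertices is labeled positive or negative, and the vertices must be partitioned. A pair is a *disagreement* if it is positive and separated, or negative and clustered together. Let $y_v$ count the disagreements at $v$. The objective $\|y\|_p$ measures total error when $p=1$, and the error at the worst-off vertex when $p=\infty$. We write $\mathsf{OPT}_p$ for its minimum.

Online, each arriving vertex reveals its labels to earlier vertices and is placed irrevocably. The competitive ratio is then $\Omega(n)$ [25]. If the arrival order is uniformly random (the *RO model*), the Pivot algorithm is 3-competitive for $\ell_1$ [1]. In the *AOS model* the order is adversarial, but the algorithm first sees the subgraph induced by a random $\varepsilon$-fraction of the vertices. Here the ratio for $\ell_1$ is $\Theta(1/\varepsilon)$ [23]. Davies, Moseley and Newman [14] gave a single AOS algorithm with ratio $O(\varepsilon^{-8}\log^4n)$ for all finite $p$ and $O(\varepsilon^{-6}\log n)$ for $p=\infty$. They also proved a lower bound of $\Omega(\log n/\varepsilon)$ for $p=\infty$.

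Their hard instance consists of cliques so small that the sample misses some of them entirely. It says nothing about graphs in which every vertex has many sampled neighbors. One might still expect a constant loss on such graphs, since optimal clusterings depend on global structure that an early arrival cannot see.

> *Once the sample reaches every neighborhood, does clustering online cost anything at all?*

The authors of [14] also ask when the AOS model is stronger than the RO model, and they separate the two at $p=\infty$.

> *For which norms can random order take the place of the sample?*

### Our Contributions

We answer both questions for every $p$. Fix a finite set $\mathcal P\subset[1,\infty)$. Let $\mathsf{OFF}$ be any offline algorithm whose output is an $\alpha_p$-approximation for every $p\in\mathcal P$, where the $\alpha_p$ are constants. Given a threshold $K$, let $b_p$ count the vertices that have positive degree at most $K$ and have a disagreement in a fixed $\ell_p$-optimal clustering. For $p=\infty$, read $b_p^{1/p}$ as $\min\{b_p,1\}$.

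**Theorem 1.** *For every $0<\delta\le1/2$ there is $M=\delta^{-O(1)}$ such that the following holds for all $0<\varepsilon<1$, with $K=M\log n/\varepsilon$. There is an AOS algorithm, running in polynomial time apart from one call to $\mathsf{OFF}$, whose output satisfies both bounds below with probability at least $1-1/n$.*

1. ***(Lossless reduction)*** *$\|y\|_p\le(\alpha_p+\delta)\,\mathsf{OPT}_p+Kb_p^{1/p}$ for every $p\in\mathcal P$.*
2. ***(All norms)*** *$\|y\|_p\le M\cdot\mathsf{OPT}_p+Kb_p^{1/p}$ for every $p\in[1,\infty]$.*

If all positive degrees exceed $K$, the additive term vanishes. Taking $\mathcal P=\{p\}$ and exhaustive search for $\mathsf{OFF}$ then gives a $(1+\delta)$-competitive algorithm. In polynomial time we get $1.387+\delta$ for $p=1$ using [17], and $5+\delta$ for any fixed $p$ using [21]. The same ratios hold without a degree assumption whenever $\mathsf{OPT}_p\gg Kn^{1/p}$.

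Since $b_p^{1/p}\le\mathsf{OPT}_p$, the output is also $O(\log n/\varepsilon)$-competitive for all $p$ on every instance. This improves both high-probability bounds of [14]. It does not subsume the in-expectation $\ell_1$ bounds of [14, 23] on low-degree instances. Appendix A.3 shows that $K$ must have order $\log n/\varepsilon$.

**Theorem 2.** *Suppose $\mathcal P\subset[1,2)$, and fix $\delta>0$. There are $K'=(\log n)^{O(1)}$ and an RO algorithm that knows $n$, running in polynomial time apart from one call to $\mathsf{OFF}$, such that for every $p\in\mathcal P$,*
$$\mathbb E\|y\|_p\le(\alpha_p+\delta)\,\mathsf{OPT}_p+K'\ell^{1/p}+1/n.$$
*Here $\ell$ is the number of vertices of positive degree at most $K'$.*

For the classical objective, this gives expected cost $(1+\delta)\mathsf{OPT}_1+n\operatorname{polylog}n$ in random order, compared with Pivot's $3\,\mathsf{OPT}_1$. Neither theorem extends to a larger range of $p$.

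**Theorem 3.** *The following bounds hold for all randomized algorithms, on instances of minimum positive degree $d=n^{\Omega(1)}$.*

1. *In the AOS model with any fixed $\varepsilon<1$, the ratio for $p=\infty$ is at least $2-o(1)$.*
2. *In the RO model, the ratio for fixed $p\ge2$ is at least $\big(1+(\tfrac12-o(1))d^{p-2}\big)^{1/p}$.*

The limiting ratios on high-degree instances are therefore as follows.

| | $1\le p<2$ | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|---|
| AOS | $1$ | $1$ | $1$ | between $2$ and $O(1)$ |
| RO | $1$ | at least $\sqrt{3/2}$ | unbounded | unbounded [14] |

### 1.1 Related work

**Prior work offline.** The problem originates in [4], and its $\ell_p$ version in [26]. It is APX-hard for $p=1$ [8]. One clustering can be within a constant factor of optimal for all $p$ [13, 7]. Several algorithms begin by isolating near-cliques [11, 3]. Cohen-Addad, Lee, Li and Newman [9] use this step to turn additive errors into multiplicative ones for $\ell_1$, and we follow that strategy.

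**Prior work online.** Constant ratios for $\ell_1$ are also known with recourse [10] and with metric weights [15]. We know of no earlier irrevocable AOS or RO algorithm that approaches ratio 1 under a minimum-degree condition or with a near-linear additive term.

**Prior work with a sample.** The AOS model was introduced in [22]; see [2, 19, 20] for other minimization problems. Subsampling theorems for Max-Cut and related problems [18, 16, 5, 6] show that a random induced subgraph preserves the optimum up to an additive error. Their objectives are sums over constraints. We need an online assignment, a nonlinear objective, and a multiplicative guarantee even when the sample contains no disagreement.

### 1.2 Technical overview

**Pre-clustering.** We borrow three ideas from [14]: splitting the sample into independent parts, estimating the correlation metric from it, and sending low-degree vertices to Pivot. The estimated metric identifies near-cliques, which we call *cores*. The remaining high-degree vertices have degree vector of norm $O(\mathsf{OPT}_p)$, so on them we can afford errors that are a small fraction of the degree. We show that the objective is nearly separable once the cores are fixed. This leaves a problem of choosing disjoint sets among the remaining vertices.

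**Learning an assignment rule.** We solve that problem on the sample with $\mathsf{OFF}$. Its solution may overfit, and it does not say where a new vertex belongs. We replace it by a randomized rule that passes the same statistical tests, using the boosting argument of Trevisan, Tulsiani and Vadhan [27]. In a degree-weighted average, the rule is described by a constant number of vertices per cluster. It therefore generalizes by a sample compression argument [24], applied at each degree scale.

**Random order.** A short prefix serves as the sample, but it must itself be clustered online. The expensive mistakes concern the first few vertices of a near-clique of size $d$. Such a mistake costs about $d^p$, and each optimal disagreement causes one with probability about $d^{-2}$. This explains the threshold $p=2$.

### 1.3 Organization

Section 2 contains preliminaries, and Section 3 describes the algorithm. Sections 4 and 5 prove Theorem 1, and Section 6 proves Theorem 2. The lower bounds are in Appendix A.

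## 2 Preliminaries

The words *adjacent*, *neighbor*, *clique* and *degree* refer to positive edges. The neighborhood $N_v$ includes $v$, and $d_v=|N_v|$. If $C(v)$ is the cluster of $v$, then $y_v=|N_v\triangle C(v)|$. Define the *gain* $g(v,X)=2|N_v\cap X|-|X|$, so that $|N_v\triangle X|=d_v-g(v,X)$.

We choose constants
$$\delta\gg\theta\gg\lambda\gg\eta\gg\sigma\gg\xi\gg\gamma,$$
each a sufficiently large power of the preceding one. These exponents, and the constants in $O(\cdot)$, depend only on $\mathcal P$ and the $\alpha_p$. The notation $O_\sigma(\cdot)$ also hides a fixed power of $1/\sigma$. Set
$$q=\varepsilon/3,\qquad k=\gamma^{-3}q^{-1}\log n,\qquad K=k/\gamma,\qquad \bar p=\max\mathcal P.$$
Running times count operations on real numbers. A randomized $\mathsf{OFF}$ is allowed if its failure probability can be made $n^{-4}$.

We often use the following consequence of Minkowski's inequality. For $\zeta\le1$,
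$$\|a\|_p^p=O(W),\ \ \|x\|_p^p=O(\zeta)W\quad\Longrightarrow\quad\|a+x\|_p^p\le\|a\|_p^p+O(\zeta^{1/p})W.\tag{1}$$

### 2.1 The AOS model

The graph is fixed first, and each vertex enters the sample $S$ independently with probability $\varepsilon$. The algorithm knows $n$ and $\varepsilon$. It sees the graph induced by $S$, and then the other vertices arrive in any order, possibly an adaptive one.

Give each $v\in S$ the nonempty index set $I\subseteq\{1,2,3\}$ with probability $q^{|I|}(1-q)^{3-|I|}/\varepsilon$, and the empty set otherwise. This produces independent samples $S_1,S_2,S_3$ of rate $q$. For $f:V\to\mathbb R$, write
$$\nu(f)=\sum_{v\in V}f(v),\qquad\mu_i(f)=\frac1q\sum_{v\in S_i}f(v),\qquad\mu=\mu_3.$$
We identify sets with their indicator functions.

**Fact 1 (Bernstein's inequality).** *Let $X_i\in[-B,B]$ be independent, and let $t\ge1$. With probability at least $1-2n^{-t/\gamma}$, we have $|\sum_i(X_i-\mathbb EX_i)|\le\gamma(\sum_i\mathbb E|X_i|+tqkB)$. In particular, for fixed $f$, with this probability*
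$$|\mu_i(f)-\nu(f)|\le\gamma\big(\nu(|f|)+tk\|f\|_\infty\big).\tag{2}$$

**The good event.** We expose $S_1$, $S_2$, $S_3$ and the online coins in that order. We apply Fact 1 with $t=1$ to polynomially many sums, each specified before the relevant randomness is exposed. Claim 2 contains the only other application. All these bounds hold together with probability at least $1-n^{-4}$, and we assume that they do. If a step of the algorithm becomes undefined outside this event, it acts arbitrarily.

### 2.2 The correlation metric

The correlation metric of [12] is the Jaccard distance $J(u,v)=|N_u\triangle N_v|/|N_u\cup N_v|$, which satisfies the triangle inequality. Put
$$\rho_v=\sum_{u\in N_v}J(u,v),\qquad r_v=\rho_v/d_v.$$
Up to its constant, the first part of the next lemma is due to [13].

**Lemma 1.** *For every $p\in[1,\infty]$, $\|\rho\|_p\le3\,\mathsf{OPT}_p$. Moreover, if $J(u,v)\le2/3$, then $J(u,v)\le3(r_u+r_v)$.*

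*Proof.* Let $y^*$ be an optimal disagreement vector. At most $y^*_v$ neighbors of $v$ lie outside its cluster, and each neighbor $u$ inside has $|N_u\triangle N_v|\le y_u^*+y_v^*$. Hence
$$\rho_v\le2y^*_v+\sum_{u\in N_v}\frac{y^*_u}{\max\{d_u,d_v\}}.$$
The matrix in the last term has row and column sums at most 1, so it does not increase any $\ell_p$-norm.

If $J(u,v)\le2/3$, then $|N_u\cap N_v|\ge\max\{d_u,d_v\}/3$. Average $J(u,v)\le J(u,w)+J(w,v)$ over $w\in N_u\cap N_v$. ∎

## 3 Algorithm Description

### 3.1 Pre-clustering

Let $\hat d_v=\mu_1(N_v)$ and $\hat J(u,v)=\mu_1(N_u\triangle N_v)/\mu_1(N_u\cup N_v)$. Let $\hat r_v$ be the average of $\hat J(u,v)$ over $u\in N_v\cap S_1$. By (2), $|\hat d_v-d_v|\le\gamma(d_v+k)$. Whenever $d_v\ge k/4$, we also have
$$\hat J(u,v)=J(u,v)\pm O(\gamma)\ \text{ for all }u,\qquad\hat r_v=r_v\pm O(\gamma).\tag{3}$$

A *candidate* is a vertex $a\in S_1$ with $\hat d_a\ge k/2$ and $\hat r_a\le\eta$. The *centers* are a maximal set of candidates at pairwise $\hat J$-distance at least $1/2$. The *core* of a center $a$ is $A_a=\{v\in V:\hat J(v,a)\le\theta\}$. Let $U$ be the union of the cores, and put
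$$L=\{v\notin U:\hat d_v<k\},\qquad R=V\setminus(U\cup L).$$
Degrees are at most $2k$ in $L$ and at least $k/3$ outside $L$.

For $v\in R$, let $g_v$ be the maximum of $0$ and the gains $g(v,A)$ over all cores $A$. Define $\hat g_v$ in the same way from the estimates $2\mu_2(N_v\cap A)-\mu_2(A)$. The *default* of $v$ is to join a maximizing core if $\hat g_v>0$, and to be a singleton otherwise. We price the default at
$$\beta_p(v)=(d_v-g_v)^p\quad(p>1),\qquad\beta_1(v)=d_v-2g_v.$$
The second copy of $g_v$ at $p=1$ accounts for the effect of $v$ on the core. Note that $|\beta_p(v)|\le d_v^p$. The estimated prices are $\hat\beta_p(v)=|\hat d_v-\hat g_v|^p$ for $p>1$, and $\hat\beta_1(v)=\hat d_v-2\hat g_v$.

We set aside a few vertices of very large degree. Let $\tau$ be the $\lceil\xi qk\rceil$-th largest value of $\hat d$ on $R\cap S_2$, or $0$ if there are too few vertices. Put
$$R'=\{v\in R:\hat d_v\le\tau\},\qquad T=R'\cap S_3.$$
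A *packing* of a set is a family of disjoint subsets of it. Vertices in none of these subsets are *uncovered*.

### 3.2 The offline call

Build an instance $H$ from the graph induced by $T$ as follows. For each $v\in T$, add a private set $X_v$ of $|(N_v\cap S_3)\setminus T|$ new neighbors of $v$. Make $\kappa_v=\min\{|X_v|,\lfloor q\hat g_v\rfloor\}$ of them a clique, and call the others *leaves*. All other new pairs are negative.

Run $\mathsf{OFF}$ on $H$. A vertex $v\in C\cap T$ *owns* its output cluster $C$ if $X_v$ contains more than half of $C\setminus T$. Each cluster has at most one owner. Deleting all owners and all new vertices leaves a packing $\mathcal D$ of $T$.

### 3.3 Learning an assignment rule

**Landmarks.** For $D\in\mathcal D$, let $s_D=\mu(D)$. A vertex $v\in R'$ *fits* $D$ if $\sigma s_D\le\hat d_v\le s_D/\sigma$. While some fitting member of $D$ has more than $\sigma|D|$ neighbors in $D$ that are adjacent to no landmark of $D$, make that member a *landmark* of $D$. There are at most $1/\sigma$ landmarks.

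Let $\Gamma_D$ consist of the vertices that fit $D$ and are adjacent to one of its landmarks. Put $D'=D\cap\Gamma_D$, and ignore $D$ from now on if it has no landmark. For the remaining sets,
$$s_D\ge\sigma k,\qquad\nu(\Gamma_D),\ \mu(\Gamma_D)\le2s_D/\sigma^2.\tag{4}$$

**Probes.** Draw $\lceil\xi^{-2}\rceil$ independent uniform *probes* from $D'$, and let $\pi_D(v)$ be the fraction of them adjacent to $v$. Its expected distance from $|N_v\cap D'|/|D'|$ is at most $\xi/2$. Redraw until this distance averages at most $\xi$ over $T\cap\Gamma_D$. Put
$$c_D(v)=\big|\hat d_v+\mu(D')(1-2\pi_D(v))\big|,\qquad\bar c_D(v)=\mu(N_v\triangle D').$$
Since $\mu(N_v)=\hat d_v\pm O(\gamma)d_v$ on $\Gamma_D$,
$$\mu\big(1_{\Gamma_D}|c_D-\bar c_D|\big)=O_\sigma(\xi)s_D^2.\tag{5}$$

**Tests.** The *tests* of $D$ are the following functions and their negatives, all with values in $[-1,1]$:
$$1_{\Gamma_D},\qquad1_{\Gamma_D\cap N_u}\ \ (u\in T),\qquad\Big(\frac{\sigma}{3s_D}\Big)^p1_{\Gamma_D}\,(c_D^p-\hat\beta_p)\ \ (p\in\mathcal P).$$

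**Steps.** Let $\widehat W_p=\lceil\mu(\hat d^{\,p}1_{R'})\rceil$ and $w(x)=\sum_{p\in\mathcal P}x^p/\widehat W_p$. The rule assigns each $v$ a point $h(v)$ of the simplex $\{h\ge0:\sum_Dh_D\le1\}$, initially $0$. While some $D$ has a test $\phi$ with
$$\mu\big((1_{D'}-h_D)\phi\big)>\xi s_D,$$
perform a *step*: for every $v\in\Gamma_D$, add $\xi^2\phi(v)\,w(s_D)/w(\hat d_v)$ to $h_D(v)$, and then replace $h(v)$ by its Euclidean projection onto the simplex.

The algorithm performs the steps on $T$ and records them. It computes $h(v)$ for a new vertex by replaying the record, which needs only the labels between $v$ and $S$. Projection keeps zero coordinates at zero, so $h_D$ is supported on $\Gamma_D$.

> **Algorithm 1.** Compute the centers and the rule $h$ from $S$. Then process each vertex $v$, starting with those of $S$.
>
> 1. If $v$ lies in a core, put it in that core's cluster.
> 2. If $v\in L$, run Pivot within $L$: join the earliest adjacent pivot, or become a pivot if there is none.
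> 3. If $v\in R$, independently join the cluster $\widetilde D$ with probability $h_D(v)$. With the remaining probability, take the default.

The sets $\widetilde D$ form a packing $\widetilde{\mathcal D}$ of $R'$. From now on, $y$ is the disagreement vector of Algorithm 1.

## 4 Cost of the Pre-clustering Phase

For $u$ in a core $A$, put $z_u=|N_u\triangle A|$. Let $W_p=\sum_{v\in R}d_v^p$.

### 4.1 Structure of the cores

**Lemma 2.** *The cores are disjoint, and each core $A$ satisfies:*

*(a) $z_u\le2\theta|A|$ for $u\in A$;*

*(b) $|N_v\triangle A|\ge\theta|A|/2$ for $v\notin A$;*

*(c) $\sum_{u\in A}z_u\le\sqrt\eta\,|A|^2$.*

*Every $v\notin L$ with $r_v\le\eta^2$ lies in a core, within distance $O(\eta)$ of its center. Consequently $W_p\le(3\,\mathsf{OPT}_p/\eta^2)^p$.*

*Proof.* Let $A=A_a$. By (3), $r_a\le2\eta$, members of $A$ are within $\theta+O(\gamma)$ of $a$, and nonmembers are at distance at least $\theta-O(\gamma)$. So the cores are disjoint, and $|N_u\triangle N_a|\le1.1J(u,a)d_a$ for $u\in A$.

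Markov's inequality gives $|N_a\setminus A|=O(\eta/\theta)d_a$. Each vertex of $A\setminus N_a$ has at least $d_a/2$ neighbors in $A\cap N_a$. Therefore
$$|A\setminus N_a|\cdot\frac{d_a}2\le\sum_{u\in A\cap N_a}|N_u\triangle N_a|\le1.1\rho_ad_a=O(\eta)d_a^2.\tag{6}$$
Thus $|A\triangle N_a|=O(\eta/\theta)d_a$. The triangle inequality for symmetric differences gives (a) and (b), and together with (6) it gives (c).

Now let $v\notin L$ have $r_v\le\eta^2$. By Lemma 1, it suffices to find a center within distance $2/3$ of $v$. This is immediate if $v\in U$, so suppose $\hat d_v\ge k$. At least half the neighbors $a$ of $v$ have $J(v,a)\le2\eta^2$, and by (2) one of them lies in $S_1$. For this $a$,
$$\rho_a\le|N_a\setminus N_v|+d_vJ(a,v)+\rho_v=O(\eta^2)d_a.$$
So $a$ is a candidate, and by maximality some center is within $\hat J$-distance $1/2$ of it.

In particular, $d_v\le\rho_v/\eta^2$ on $R$, and Lemma 1 bounds $W_p$. ∎

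Call $v\in R$ a *guest* of $A$ if it joins $A$ by default. The estimate of $g(v,A)$ has error $O(\gamma)|A|$. If the gain or its estimate is positive, then $v$ has at least $|A|/3$ neighbors in $A$. Hence $\hat g_v=g_v\pm O(\gamma)d_v$, and the true gain of the default is $g_v\pm O(\gamma)d_v$. By (c), $A$ has at most $3\sqrt\eta\,|A|$ guests.

**Lemma 3.** *For every $v\notin L$, the cluster of $v$ has size $O_\sigma(d_v)$, and $y_v=O_\sigma(\rho_v)$.*

*Proof.* The size bound follows from (4) and the bounds on guests. It gives $y_v=O_\sigma(d_v)$, which suffices if $r_v>\eta^2$.

Otherwise $v$ lies in a core $A$, within $O(\eta)$ of its center. A neighbor $w$ outside the cluster has $J(v,w)\ge\theta/2$, so there are at most $2\rho_v/\theta$ of them. A non-neighbor $w$ inside the cluster has at least $|A|/4$ neighbors $u\in A\cap N_v$. It contributes at least $1/(2|A|)$ to each such $J(u,v)$. So there are at most $8\rho_v$ such non-neighbors. ∎

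### 4.2 Cost of low-degree vertices

Let $y^*$ be the disagreement vector of the optimal clustering that defines $b_p$, and let $C^*(v)$ denote its clusters. For $v\notin L$, put $y'_v=|N_v\triangle(C^*(v)\setminus L)|$.

**Lemma 4.** *Let $\Upsilon=\mathsf{OPT}_p+Kb_p^{1/p}$. Then $\|y|_L\|_p\le\theta\Upsilon$ for all $p\in[1,\infty]$, and $\|y'\|_p\le\mathsf{OPT}_p+\theta\Upsilon$ for $p\in\mathcal P$.*

*Proof.* Let $Z$ consist of the vertices with $y^*_v>0$ for which $v\in L$ or $|C^*(v)|\le2k$. A vertex of $Z$ with degree above $K$ has $y^*_v\ge K/2$. Hence $|Z|^{1/p}\le2\Upsilon/K$.

Let $u\in L\setminus Z$. Then $N_u=C^*(u)$, and this set has size at most $2k$. We claim that every disagreement $uv$ of the algorithm has $v\in Z$.

- A neighbor $v\notin Z$ has $N_v=N_u$. It therefore lies in $L$ and has the same pivot as $u$.
- A non-neighbor $v\in L\setminus Z$ has $N_v\cap N_u=\emptyset$. It therefore has a different pivot.

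Pivot clusters have size at most $2k$, so each $v\in Z$ lies in at most $4k$ of these disagreements. Also $y_u\le4k$ on $L$. Thus $\sum_{u\in L}y_u\le8k|Z|$, and $\|y|_L\|_p\le8k|Z|^{1/p}\le16\gamma\Upsilon$.

For the second bound, $y'_v\le y^*_v+x_v$, where $x_v=|N_v\cap C^*(v)\cap L|$. On optimal clusters of size at most $k/\sqrt\gamma$, use $x_v\le k/\sqrt\gamma$ and $\sum_vx_v\le\sum_{u\in L}y_u$. This part of $x$ has norm at most $16\sqrt\gamma\,\Upsilon$. On a larger optimal cluster $C$,
$$\sum_{v\in C\setminus L}x_v^p\le|C|^{p-1}\cdot2k|C\cap L|\le2\sqrt\gamma\sum_{u\in C\cap L}(2y^*_u)^p.$$
Summing over clusters completes the proof. ∎

### 4.3 A separable objective

Fix $p\in\mathcal P$ for the rest of this section and the next. For a packing $\mathcal E$ of $R$ with $\omega=\nu$, or of $T$ with $\omega=\mu$, define
$$\Psi^\omega(\mathcal E)=\sum_{D\in\mathcal E}\sum_{v\in D}\omega(v)\big(\omega(N_v\triangle D)^p-\beta_p(v)\big).$$
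For a packing of $R$, define
$$\Phi(\mathcal E)=\|y|_L\|_p^p+\sum_{u\in U}z_u^p+\sum_{v\in R}\beta_p(v)+\Psi^\nu(\mathcal E).$$
The next two lemmas compare $\Phi$ with the algorithm and with the optimum.

**Lemma 5.** *$\|y\|_p^p\le(1+\theta)\Phi(\widetilde{\mathcal D})+O(\gamma)W_p$.*

*Proof.* Replace each $g_v$ in $\Phi(\widetilde{\mathcal D})$ by the true gain of the default, and call the result $\Phi'$. The change is $O(\gamma)W_p$. The costs of $L$, of covered vertices and of singletons are now counted correctly.

Let $I_A$ be the set of guests of $A$. By Lemma 2(b), a guest pays at most
$$|N_v\triangle A|+|I_A|\le(1+6\sqrt\eta/\theta)\,|N_v\triangle A|.$$
If $p=1$, the vertices of $A$ pay exactly $\sum_{u\in A}z_u-\sum_{v\in I_A}g(v,A)$ in total, as $\Phi'$ records. If $p>1$, each $u\in A$ pays at most $z_u+|I_A|$, and
$$\sum_A|A||I_A|^p\le(3\sqrt\eta)^{p-1}\sum_A|I_A||A|^p\le(3\sqrt\eta)^{p-1}(2/\theta)^p\,\Phi'.$$
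Apply (1). ∎

**Lemma 6.** *Some packing $\mathcal E$ of $R$ has $\Phi(\mathcal E)\le\|y|_L\|_p^p+(1+O(\theta^{1/p}))\|y'\|_p^p$.*

*Proof.* In this proof, clusters are those of the optimal clustering with $L$ deleted. Write $Y=\|y'\|_p^p$.

Call a core $A$ and a cluster $C_A$ *paired* if $m_A=|A\triangle C_A|\le\lambda|A|$. Each core and each cluster has at most one partner. A vertex of a core $A$ is *settled* if it lies in $C_A$, and *displaced* otherwise; this includes all of $A$ when $A$ is unpaired. For paired $A$, Lemma 2 gives
$$y'_v\ge|A|/2\ \text{ on }A\setminus C_A,\qquad y'_v\ge\theta|A|/3\ \text{ on }C_A\setminus A.\tag{7}$$

We first show that
$$\sum_{u\text{ displaced}}z_u\big(|A(u)|+|C(u)|\big)^{p-1}=O(\theta)Y,\tag{8}$$
where $A(u)$ is the core of $u$. Note that $|C(u)|\le y'_u+2|A(u)|$. If $y'_u\ge|A(u)|/2$, the term of $u$ is $O(\theta)(y'_u)^p$ by Lemma 2(a).

By (7), all other terms come from unpaired cores. Within such a core $A$, they sum to $O(\sqrt\eta)|A|^{p+1}$ by Lemma 2(c). Every $u\in A$ has $y'_u\ge\lambda|A|-z_u$, so convexity gives $\sum_{u\in A}(y'_u)^p\ge(\lambda/2)^p|A|^{p+1}$. This proves (8).

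Let $\mathcal E=\{C\cap R:C\text{ unpaired}\}$. Define $y^\circ_v$ to be $z_v$ on $U$, $|N_v\triangle D|$ for $v\in D\in\mathcal E$, and $d_v-g_v$ for uncovered $v\in R$. We bound $x=\max\{y^\circ-y',0\}$.

- *Displaced vertices.* Here $x_u\le z_u\le|A(u)|$, so their $p$-th powers sum to $O(\theta)Y$ by (8).
- *Covered vertices.* For $v\in C\cap R$, we have $x_v\le|N_v\cap C\cap U|$. Hence $\sum_{v\in C\cap R}x_v^p\le|C|^{p-1}\sum_{u\in C\cap U}z_u$. All of $C\cap U$ is displaced, so (8) applies again.
- *Uncovered vertices.* For $v\in C_A\cap R$, we have $y^\circ_v\le|N_v\triangle A|\le y'_v+\lambda|A|$. So $x_v\le(3\lambda/\theta)y'_v$ by (7).

It remains to treat the settled vertices. Suppose first that $p>1$. A settled $u\in A$ has $x_u\le m_A$. Each vertex lies in at most two sets $A\triangle C_A$, so (7) gives
$$\sum_A|A|m_A^p\le\lambda^{p-1}\sum_Am_A|A|^p\le2\lambda^{p-1}(3/\theta)^pY=O(\theta)Y.$$
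Since $\Phi(\mathcal E)=\|y|_L\|_p^p+\|y^\circ\|_p^p$, the lemma follows from (1).

If $p=1$, then $\Phi(\mathcal E)$ has the extra term $-\sum_{v\text{ uncovered}}g_v$. With $A'=A\cap C_A$,
$$\sum_{u\in A'}(z_u-y'_u)=\sum_{v\in C_A\setminus A}g(v,A')-\sum_{v\in A\setminus C_A}g(v,A').$$
The gains in the last sum are nonnegative by Lemma 2(a). In the other sum, a vertex of $R$ contributes at most $g_v+\lambda|A|\le g_v+(3\lambda/\theta)y'_v$. Any other vertex is displaced and contributes at most $z_v$. So the total increase on settled vertices is at most $\sum_{v\text{ uncovered}}g_v+O(\theta)Y$, as required. ∎

## 5 Cost of the Learning Phase

We now show that the algorithm minimizes $\Phi$ as well as $\mathsf{OFF}$ allows, up to a small multiple of $W_p$.

Applying (2) for $S_2$ to the upper level sets of $\hat d$ on $R$ gives $|R\setminus R'|\le2\xi k$. If $\tau>0$, it also shows that at least $\xi k/2$ vertices of $R$ have $\hat d_v\ge\tau$. Hence $k\tau^p=O(W_p/\xi)$. So for functions $f$ on $R'$ that are determined by $S_1$ and $S_2$, inequality (2) reads
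$$\|f\|_\infty=O(\tau^p),\ \ \nu(|f|)=O(W_p)\quad\Longrightarrow\quad|\mu(f)-\nu(f)|\le\xi W_p.\tag{9}$$
In particular, $\mu(d^p1_{R'})$ and $\widehat W_p$ are $O(W_p)$.

### 5.1 Cost of the packing on the sample

The first lemma bounds the effect of uncovering vertices.

**Lemma 7.** *Suppose $\Psi^\omega(\mathcal E)\le O(W_p)$. Then $\sum_{D\in\mathcal E}\omega(D)^{p+1}=O(W_p)$. Now remove some vertices from each $D$, and let $e_D$ be the sum of $\omega(v)\,\omega(N_v\cap D)$ over the removed $v\in D$. If $\sum_D\omega(D)^{p-1}e_D=O(\zeta)W_p$ with $\gamma\le\zeta\le1$, then $\Psi^\omega$ increases by $O(\zeta^{1/p})W_p$.*

*Proof.* The costs $\omega(N_v\triangle D)$ have $\omega$-weighted sum of $p$-th powers $O(W_p)$. The first claim follows from $\omega(D)\le\omega(N_v\triangle D)+\omega(N_v)$.

Give a removed vertex the cost $\omega(N_v)$, noting that $\beta_p(v)\le(1+O(\gamma))\omega(N_v)^p$. The cost of each $v\in D$ then grows by at most $x_v$, the $\omega$-mass of the neighbors it loses, where a removed vertex loses all of $N_v\cap D$. We have $x_v\le\omega(D)$ and $\sum_{v\in D}\omega(v)x_v\le2e_D$. Apply (1). ∎

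Let $\Psi^\nu_*$ and $\Psi^\mu_*$ be the minima over packings of $R$ and of $T$, respectively. Both are at most $0$.

**Lemma 8.** *$\Psi^\mu_*\le\Psi^\nu_*+\sigma W_p$.*

*Proof.* Remove $X=R\setminus R'$ from a packing that attains $\Psi^\nu_*$. If $|D|\ge\sqrt\xi\,k$, then $|X\cap D|\le2\sqrt\xi\,|D|$. Otherwise $|D|\le3\sqrt\xi\,d_v$ for every $v\in D$. Hence $\sum_D|D|^p|X\cap D|=O(\sqrt\xi)W_p$. By Lemma 7, the removal costs at most $\sigma W_p/2$.

Now take a packing of $R'$ that minimizes $\Psi^\nu$. It can be chosen before $S_3$ is exposed. Its sets have size at most $3\tau$, since dissolving a larger set would lower $\Psi^\nu$. So (9) applies both to the function $|N_v\triangle D|^p$ and to $\beta_p$, restricted to covered vertices. Also $\mu(N_v\triangle D)\le(1+\gamma)|N_v\triangle D|+\gamma k$ by (2). Intersecting each set with $S_3$ therefore gives a packing of $T$ whose value is larger by at most $O(\xi)W_p$. ∎

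Put $B=\sum_{v\in R'}\beta_p(v)$ if $p>1$, and $B=\sum_{v\in R'}(\beta_1(v)+|N_v\setminus R|)$ if $p=1$. Then
$$0\le B\le\Phi(\emptyset),\qquad B=O(W_p).\tag{10}$$
For $p=1$, this holds because $g_v\le|N_v\setminus R|\le d_v$, and every edge leaving $R$ is counted in $y|_L$ or in $z$.

**Lemma 9.** *The packing $\mathcal D$ of Section 3.2 satisfies $B+\Psi^\mu(\mathcal D)\le\alpha_p^p(B+\Psi^\mu_*)+\sigma W_p$.*

*Proof.* Write $\deg$ for degrees in $H$. For $v\in T$, we have $\deg_v=q\mu(N_v)\ge1/\gamma$. By (2),
$$\deg_v=(1\pm O(\gamma))qd_v,\qquad\kappa_v=qg_v\pm O(\gamma)\deg_v,\qquad|X_v|=q|N_v\setminus R|\pm O(\xi)\deg_v.$$
Let $W^H=\sum_{v\in T}\deg_v^p=O(q^{p+1}W_p)$.

Given a packing $\mathcal E$ of $T$, define the *share* of $v\in T$ to be
$$\begin{cases}(q\mu(N_v\triangle D))^p+1_{p=1}\,|X_v|&\text{if }v\in D\in\mathcal E,\\(\deg_v-\kappa_v)^p+1_{p=1}\,(|X_v|-\kappa_v)&\text{if }v\text{ is uncovered.}\end{cases}$$
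Let $\Theta(\mathcal E)$ be the sum of the shares. By the estimates above and (9),
$$q^{-p-1}\Theta(\mathcal E)=B+\Psi^\mu(\mathcal E)\pm O(\xi)W_p.$$
It therefore suffices to compare $\Theta$ with clusterings of $H$, in both directions, up to $O(\xi)W^H$.

*From a packing to a clustering.* Use the sets of $\mathcal E$, the private cliques and the single leaves as clusters, and add each uncovered vertex to its private clique. Each new vertex pays at most 1. For $p=1$, the cost is at most $\Theta(\mathcal E)$. For $p>1$, the sum of $p$-th powers exceeds $\Theta(\mathcal E)$ by at most $\sum_v|X_v|\le\gamma^{p-1}W^H$. In particular, the vector $y^H$ produced by $\mathsf{OFF}$ has $\|y^H\|_p^p=O(W^H)$.

*From the output of $\mathsf{OFF}$ to $\mathcal D$.* Consider $v\in T$ in a cluster $C$. Put $D=C\cap T$ and $\chi_v=2|X_v\cap C|-|C\setminus T|$. Then $y^H_v=q\mu(N_v\triangle D)-\chi_v$, and $v$ has $|X_v|-\chi_v$ disagreements with new vertices. Thus the *charges*
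$$(y^H_v)^p+1_{p=1}\,(|X_v|-\chi_v)$$
sum to at most $\|y^H\|_p^p$. We compare them with the shares in $\mathcal D$.

- Suppose $v$ is not an owner, so $\chi_v\le0$. Deleting an owner changes its cost by at most 1. Its share exceeds its charge by $O(\gamma)(y^H_v+\deg_v)^p$.
- Suppose $v$ is an owner, and $C$ contains at most $\xi\deg_v$ vertices that are leaves or lie in $T$. Then $q\mu(N_v\triangle D)\ge(1-\xi)\deg_v$ and $\chi_v\le\kappa_v+\xi\deg_v$. Its share exceeds its charge by $O(\xi)\deg_v^p$.
- Otherwise $v$ is an owner, and $C$ contains more than $\xi\deg_v$ such vertices $u$. Each has $y^H_u+\deg_u\ge|C|>\xi\deg_v$. The entire share of $v$ is at most $2\deg_v^p\le2\gamma\xi^{-p-1}\sum_u(y^H_u+\deg_u)^p$.

Each cluster has at most one owner, and there are at most $W^H$ leaves, each of degree 2. Summing gives $\Theta(\mathcal D)\le\|y^H\|_p^p+O(\xi)W^H$. ∎

By Lemma 9 and (10), $\Psi^\mu(\mathcal D)\le O(W_p)$. So Lemma 7 gives
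$$\sum_{D\in\mathcal D}s_D^{p+1}=O(W_p).\tag{11}$$

### 5.2 Cost of the learned rule

The following is the main lemma. The packing $\mathcal D$ may depend on $S_3$ in an arbitrary way.

**Lemma 10.** *The rule is computed in polynomial time, and $\Psi^\nu(\widetilde{\mathcal D})\le\Psi^\mu(\mathcal D)+O(\sigma^{1/p})W_p$.*

*Proof.* Let $\mathcal D'=\{D':D\in\mathcal D\}$. Consider an ordered adjacent pair in $D$ whose first vertex is outside $D'$. It is of one of three kinds.

- Some endpoint has $\hat d_v<\sigma s_D$. These pairs have total $\mu\times\mu$-mass at most $4\sigma s_D^2$.
- Some endpoint lies in $D^+=\{v\in D:\hat d_v>s_D/\sigma\}$. These have mass at most $2s_D\mu(D^+)$.
- Both endpoints fit $D$, so the first is adjacent to no landmark. By the stopping condition, these have mass at most $\sigma s_D^2$.

We have $\sum_Ds_D^p\mu(D^+)\le\sigma^p\widehat W_p$. So (11) and Lemma 7 give
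$$\Psi^\mu(\mathcal D')\le\Psi^\mu(\mathcal D)+O(\sigma^{1/p})W_p.\tag{12}$$

**Claim 1.** *The sum of $s_D^{p+1}$ over all steps is $O(\xi^{-3})W_p$. In particular, there are polynomially many steps.*

*Proof.* Consider the potential
$$\Pi=\sum_{v\in T}\mu(v)\,w(\hat d_v)\sum_D\big(h_D(v)-1_{D'}(v)\big)^2.$$
Initially $\Pi\le|\mathcal P|$. Projection does not increase $\Pi$, because $(1_{D'}(v))_D$ lies in the simplex. On $\Gamma_D$ we have $w(\hat d_v)\ge\sigma^{\bar p}w(s_D)$. By (4), a step for $D$ therefore changes $\Pi$ by at most
$$-2\xi^3s_Dw(s_D)+\xi^4\sigma^{-\bar p}w(s_D)\mu(\Gamma_D)\le-\xi^3s_Dw(s_D)\le-\xi^3s_D^{p+1}/\widehat W_p.\qquad∎$$

Group the sets by scale: $\mathcal D_j=\{D:2^j\le s_D<2^{j+1}\}$. For $D\in\mathcal D_j$, the set $\Gamma_D$ lies in
$$R_j=\{v\in R':\sigma2^j\le\hat d_v\le2^{j+1}/\sigma\}.$$
On $R_j$, the rule depends only on the sets with $\sigma^22^j\le s_D\le2^{j+1}/\sigma^2$ and on their steps. Let $t_j$ be the total number of these sets and steps, and put $\Delta_j=\gamma(|R_j|+t_jk)$. Summing geometric series, and using $k\le s_D/\sigma$, (11) and Claim 1, we get
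$$\sum_j2^{jp}\Delta_j=O_\sigma(\gamma\xi^{-3})W_p\le\xi W_p.\tag{13}$$

Define
$$F_D(v)=d_v+\nu(h_D)-2\nu(h_D1_{N_v}),\qquad\operatorname{err}_D=\max_X\big|\mu(h_D1_X)-\nu(h_D1_X)\big|,$$
where $X$ ranges over $V$ and all neighborhoods. Note that $F_D(v)$ is the expectation of $|N_v\triangle\widetilde D|$ over the online coins.

**Claim 2.** *With high probability, for every $j$, we have $\sum_{D\in\mathcal D_j}\operatorname{err}_D\le\Delta_j$, and the function $f_j=\sum_{D\in\mathcal D_j}h_D(F_D^p-\beta_p)$ satisfies $|\mu(f_j)-\nu(f_j)|=O_\sigma(2^{jp})\Delta_j$.*

*Proof.* Fix the graph, $S_1$ and $S_2$. For suitable signs and sets $X_D$, the function $f'_j=\sum_{D\in\mathcal D_j}\pm h_D1_{X_D}$ has $\mu(f'_j)-\nu(f'_j)=\sum_{D\in\mathcal D_j}\operatorname{err}_D$. Both $f_j$ and $f'_j$ are supported on $R_j$, with $\|f_j\|_\infty=O_\sigma(2^{jp})$ and $\|f'_j\|_\infty\le1$.

Both functions are determined, with no further reference to $S_3$, by the following data:

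- $j$, $p$ and the integers $\widehat W_{p'}=n^{O(1)}$ for $p'\in\mathcal P$;
- for each set counted in $t_j$, the sizes $|D|$ and $|D'|$, the landmarks, the probes, a sign and $X_D$;
- for each step counted in $t_j$, in order, the first landmark of its set and the name of its test.

There are at most $n^{O(t/\xi^2)}$ possible descriptions with $t\ge1$ sets and steps. Apply (2), with this $t$, to the functions given by every possible description. The total failure probability is at most $\sum_{t\ge1}n^{O(t/\xi^2)}\cdot2n^{-t/\gamma}\le n^{-5}$. ∎

Write $a\approx b$ when $|a-b|=O_\sigma(\xi)W_p$. On $\Gamma_D$, all costs below are $O_\sigma(s_D)$, and in this range $x\mapsto x^p$ is $O_\sigma(s_D^{p-1})$-Lipschitz. We claim that
$$\begin{aligned}\Psi^\nu(\widetilde{\mathcal D})&\overset{\text{(i)}}\approx\sum_D\nu\big(h_D(F_D^p-\beta_p)\big)\overset{\text{(ii)}}\approx\sum_D\mu\big(h_D(F_D^p-\beta_p)\big)\\&\overset{\text{(iii)}}\approx\sum_D\mu\big(h_D(c_D^p-\hat\beta_p)\big)\overset{\text{(iv)}}\approx\sum_D\mu\big(1_{D'}(c_D^p-\hat\beta_p)\big)\overset{\text{(v)}}\approx\Psi^\mu(\mathcal D').\end{aligned}$$
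Throughout, errors of $O_\sigma(\xi)s_D^{p+1}$ per set are summed using (11).

(i) By Fact 1 for the online coins, $|N_v\triangle\widetilde D|=F_D(v)\pm O_\sigma(\gamma)s_D$ for all $v$ and $D$. After this substitution, $\Psi^\nu(\widetilde{\mathcal D})$ is a sum over $v\in R'$ of independent terms of size $O_\sigma(d_v^p)$. By Fact 1 again, it is within $O_\sigma(\gamma)(W_p+k\tau^p)$ of its mean.

(ii) This follows from Claim 2 and (13).

(iii) When the steps end, no test is violated. So for $v\in T\cap\Gamma_D$, the tests $\pm1_{\Gamma_D}$ and $\pm1_{\Gamma_D\cap N_v}$ give
$$|F_D(v)-\bar c_D(v)|\le O(\gamma)d_v+3\operatorname{err}_D+3\xi s_D.$$
Claim 2 and (13) give $\sum_Ds_D^p\operatorname{err}_D=O(\xi)W_p$. Now use (4), (5) and $|\beta_p(v)-\hat\beta_p(v)|=O(\gamma)d_v^p$.

(iv) The test of the third kind is not violated with either sign.

(v) Use (5) and the bound on $|\beta_p-\hat\beta_p|$ once more.

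Together with (12), this proves the lemma. ∎

### 5.3 Proof of Theorem 1

Lemmas 8, 9 and 10 give
$$B+\Psi^\nu(\widetilde{\mathcal D})\le\alpha_p^p(B+\Psi^\nu_*)+O(\sigma^{1/p})W_p.$$
By (10), we may add $\Phi(\emptyset)-B\ge0$ to the left side and $\alpha_p^p$ times this quantity to the right side. This yields
$$\Phi(\widetilde{\mathcal D})\le\alpha_p^p\min_{\mathcal E}\Phi(\mathcal E)+O(\sigma^{1/p})W_p.$$
By Lemma 2, the last term is at most $(\theta\,\mathsf{OPT}_p)^p$. Apply Lemmas 5 and 6, take $p$-th roots, and then apply Lemma 4:
$$\begin{aligned}\|y\|_p&\le\alpha_p\big(1+O(\theta^{1/p})\big)\big(\|y'\|_p+\|y|_L\|_p\big)+O(\theta)\,\mathsf{OPT}_p\\&\le(\alpha_p+\delta)\,\mathsf{OPT}_p+Kb_p^{1/p}.\end{aligned}$$
This is item 1. For item 2, use Lemmas 1 and 3 outside $L$, and Lemma 4 on $L$. Both items hold with $M=3\gamma^{-4}$. ∎

## 6 Cost in the Random-Order Model

Give the arrivals timestamps by sorting $n$ independent uniform numbers in $[0,1]$. The vertices with timestamp at most $\varepsilon:=\xi$ form a sample $S$ of rate $\xi$. We cluster $S$ by a separate online rule, and then follow Algorithm 1.

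### 6.1 Clustering the prefix

Let $m=\lceil qk\rceil=\lceil\gamma^{-3}\log n\rceil$. Write $\bar J$ and $\bar r$ for $J$ and $r$ computed in the graph revealed so far. The arrived part of any fixed set is a prefix of a random ordering of that set. By Hoeffding's inequality for sampling without replacement, the following holds with probability at least $1-n^{-4}$. Whenever at least $m$ vertices of $N_v$ have arrived,
$$|\bar J(u,v)-J(u,v)|\le\gamma\ \text{ for all }u,\qquad|\bar r_v-r_v|\le2\gamma.$$
We add this to the good event.

*Mark* $v\in S$ if, once it has arrived, at least $m$ vertices of $N_v$ are present and $\bar r_v\le\eta$. By Lemma 1, two marked vertices have $\bar J\le1/2$ if and only if they have $J\le12\eta$, and this is an equivalence relation. Place each $v\in S$ by the first rule that applies.

1. If the component of $v$ in the revealed positive graph is a clique, join the cluster of its first vertex. If $v$ is alone, open a new cluster.
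2. If $v$ is marked and equivalent to an earlier marked vertex, join that vertex's cluster.
3. Open a new cluster.

**Lemma 11.** *Equivalent marked vertices share a cluster. A cluster with no marked vertex is a clique. A cluster with a marked vertex $u$ lies within distance $13\eta$ of $u$. The cluster of any $v\in S$ has at most $4d_v$ vertices of $S$.*

*Proof.* All vertices of a clique component were placed by rule 1, in one cluster. Equivalent marked vertices lie in one component when the later of them arrives. The first claim follows by induction.

A cluster consists of a clique $Y$, formed by rule 1 or by a single use of rule 3, together with marked vertices equivalent to a marked member of $Y$. Suppose $Y$ has a marked member and $|Y|>1$. When its last vertex arrived, all members had the same revealed neighborhood, of size at least $m$. So they are within distance $\gamma$ of each other. This gives the next two claims.

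Finally, the count in (6) shows that at most $2d_u$ vertices lie within distance $\theta$ of a marked vertex $u$. Each such vertex $v$ has $d_u\le2d_v$. ∎

After $S$ has arrived, simulate Algorithm 1, and call its clustering $\mathcal A$. If a core contains marked vertices, Lemma 1 puts them within $12\eta$ of its center. So they share one prefix cluster, and that cluster lies inside the core. We *reuse* it for the later vertices that Algorithm 1 sends to this core. All other clusters of Algorithm 1 are opened afresh for the later vertices. Call the resulting clustering $\mathcal F$.

### 6.2 Proof of Theorem 2

Call $v\in S$ an *error* if it is not in a reused cluster. The clusterings $\mathcal A$ and $\mathcal F$ agree after the errors are deleted. The cost of $v$ in $\mathcal F$ exceeds its cost in $\mathcal A$ by at most $x_v=|\mathcal A(v)\triangle\mathcal F(v)|$.

If $v$ is not an error, then $x_v$ counts only errors in its two clusters. A cluster $C$ with $e$ errors satisfies $|C|e^p\le e|C|^p$. So by Lemmas 3 and 11,
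$$\|x\|_p^p=O\Big(\sum_{v\text{ error}}\big(|\mathcal A(v)|^p+|\mathcal F(v)|^p\big)\Big)=O_\sigma\Big(\sum_{v\text{ error}}(d_v+k)^p\Big).$$
Put $K_0=\max\{K,(m^3/\gamma)^{1/(2-\bar p)}\}$ and $K'=K_0/\gamma$. Errors of degree at most $K_0$ contribute $O_\sigma(K_0^p)\ell$. Consider the other vertices, with expectations restricted to the good event.

**Vertices with $r_v>\eta^2$.** Each lies in $S$ with probability $\xi$ and has $d_v\le\rho_v/\eta^2$. By Lemma 1, their expected contribution is $O_\sigma(\xi)\mathsf{OPT}_p^p$.

**Vertices with $r_v\le\eta^2$.** By Lemma 2, such a $v$ is within $O(\eta)$ of a center. If $v\in S$ is not among the first $m$ arrivals of $N_v$, then it is marked, so it is not an error.

Otherwise consider the $m$-th arrival of $N_v$, which lies in $S$ because $\hat d_v\ge k$. Suppose the component of $v$ is a clique at that moment. Then this arrival is marked, is within $\gamma$ of $v$, and joins the cluster of $v$. Again $v$ is not an error.

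So if $v$ is an error, some $u\in N_v\setminus\{v\}$ and some $w\in N_u\triangle N_v$ have arrived by that moment. Fix $u$.

- If $J(u,v)\ge1/2$, we use only that $u$ and $v$ are among the first $m$ vertices of $N_v$. This has probability at most $(m/d_v)^2$.
- If $J(u,v)<1/2$, there are at most $2J(u,v)d_v$ choices of $w$. For each, $u,v,w$ must be among the first $m+1$ vertices of $N_v\cup\{w\}$. This has probability at most $((m+1)/d_v)^3$.

Summing over $u$, the probability that $v$ is an error is $O(m^3\rho_v/d_v^2)$. Disagreement counts are integers, so $\|\rho\|_1\le3\,\mathsf{OPT}_1\le3\,\mathsf{OPT}_p^p$. The expected contribution of these vertices is therefore
$$O_\sigma\big(m^3K_0^{p-2}\big)\|\rho\|_1=O_\sigma(\gamma)\,\mathsf{OPT}_p^p.$$

By Jensen's inequality, $\mathbb E\|x\|_p\le\delta\,\mathsf{OPT}_p+O_\sigma(K_0)\ell^{1/p}$. Add the bound of Theorem 1 for $\mathcal A$, and use $b_p\le\ell$. Failure has probability at most $n^{-3}$ and cost at most $n^2$. Rescaling $\delta$ finishes the proof. ∎

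## 7 Conclusion

For every fixed finite $p$, a sample that meets each neighborhood in logarithmically many vertices makes online correlation clustering as good as offline clustering. Random order achieves the same on high-degree instances exactly when $p<2$. Since the reductions are black-box, any improvement in offline approximation carries over.

Three questions remain open. What is the limiting AOS ratio at $p=\infty$? What is the limiting RO ratio at $p=2$? Can the degree thresholds be made independent of $n$ for guarantees in expectation?

## Appendix A: Lower Bounds

Each construction below is random. Averaging gives a fixed hard instance for each algorithm.

### A.1 Lower bound for the AOS model at $p=\infty$

*Proof of item 1 of Theorem 3.* A gadget has $d^3$ vertices, split into cliques of size $d$, and one extra *hub* adjacent to a uniformly random set of $2d^2$ of them. Take $d$ independent gadgets, and let the hubs arrive last.

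Cluster each hub with $d^2$ of its neighbors, and leave the other vertices in their cliques. This shows $\mathsf{OPT}_\infty\le d^2+d$.

With probability $1-\varepsilon^d$, some hub is not sampled; consider the first such hub. The other vertices of its gadget are clustered independently of its neighborhood. If more than $3d^2$ of them share a cluster, each of those pays at least $3d^2-d$. Otherwise every cluster contains at most $6d$ of the hub's neighbors in expectation. By a Chernoff bound, with probability $1-o(1)$ no cluster contains more than $12d$ of them. The hub then pays at least $2d^2-12d$. ∎

### A.2 Lower bound for the RO model at $p\ge2$

*Proof of item 2 of Theorem 3.* We use the gadget of [25], which is also used in [14]: two cliques of size $d$ joined by one positive *bridge*. Take $t=d^5$ disjoint gadgets, with vertex names permuted at random. Every clustering has a disagreement inside each gadget, and cutting the bridges attains this. So $\mathsf{OPT}_p^p=2t$.

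Condition on the algorithm's coins, and on the name and gadget of each arrival. The internal orders of the gadgets remain independent and uniform. Expose them one gadget at a time, in the order of the gadgets' second arrivals.

Let $u,v$ be the first two arrivals of the next gadget. The exposed information determines what the algorithm does if $uv$ is positive.

- Suppose it puts them together. With probability at least $1/(2d^2)$, the pair is the bridge. Then $y_u+y_v\ge|N_u\triangle N_v|=2d-2$, so $y_u^p+y_v^p\ge2(d-1)^p$.
- Suppose it separates them. With probability at least $1/3$, they lie in the same clique. Then $y_u+y_v\ge|N_u\cap N_v|\ge d$, so $y_u^p+y_v^p\ge2(d/2)^p$.

Assign the gadget the stated lower bound when the corresponding event occurs, and the value 2 otherwise. This variable is at most $2d^p$, and its conditional mean is at least $2+(1-o(1))d^{p-2}$. By Azuma's inequality, with probability $1-o(1)$,
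$$\|y\|_p^p\ge t\big(2+(1-o(1))d^{p-2}\big).\qquad∎$$

### A.3 Necessity of the degree threshold

The argument of [14] also shows that the order of $K$ in Theorem 1 is optimal for every $p$. Let $n^{-1/4}\le\varepsilon\le3/4$ and $d=\lfloor\log n/(8\varepsilon)\rfloor$. On $2d$ vertices, place either the bridge gadget or a single clique, each with probability $1/2$. Put the other vertices in a separate clique, and let the two possible bridge endpoints arrive first.

The sample misses all $2d$ vertices with probability at least $e^{-4\varepsilon d}\ge n^{-1/2}$. The algorithm then cannot distinguish the two instances when it places the second endpoint. So with probability at least $n^{-1/2}/2>1/n$, it pays $\Omega(d)$ in every norm. Yet $\mathsf{OPT}_p\le2$, and all degrees are at least $d$. Hence both the degree threshold and the coefficient of the additive term must be $\Omega(\log n/\varepsilon)$.
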